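\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cA}{\mathcal{A}(\boldsymbol{\rho},M)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rg}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Sharp Approximation Rates and the Critical Width for Analytic Functions and Deep ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lai, Sun and Wang \cite{LSW} showed that ReLU networks of width $\cO(N)$ and depth $\tO(L)$ approximate analytic functions of $d$ variables at the rate $\cO(N^{-CL^{\tau}})$, where $\tau$ reaches $1$ when $N$ is about $L^d$. They also gave a lower bound of order $N^{-2L}$. This paper determines the worst-case error $E(N,L)$ of networks of width $N$ and depth $L$. For every $d\geq1$ and $\alpha>0$, all large $L$ and all $N\geq L^{\alpha}$, we prove
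\[
\log\frac1{E(N,L)}\asymp\min\Big\{L\log N,\ (N^2L^2\log N)^{1/(d+1)}\Big\},
\]
with no logarithmic gap. For $d\geq2$ the construction needs no relation between $N$ and $L$. We also find the leading constant: $E(N,L)=N^{-(2+o(1))L}$ once $N$ exceeds a constant multiple of $L^{(d-1)/2}(\log L)^{d/2}$, and this critical width is optimal up to a constant factor. The main difficulty is that a network working at its full storage capacity can decode only a small part of what it stores. We overcome it with a table of optimal size from which an analytic function can be evaluated by reading few bits, and a network that reads many bits of a table at once.
\end{abstract}

\section{Introduction}

\subsection{Background}

A ReLU feedforward network of depth $L$ is a function
\[
\mathcal L_L\circ\sigma\circ\mathcal L_{L-1}\circ\cdots\circ\sigma\circ\mathcal L_0,
\]
where the $\mathcal L_i$ are affine maps and $\sigma(x)=\max\{x,0\}$ acts on each component. Its width is the largest size of its $L$ hidden layers. We write $\mathcal F_{NN}(N,L)$ for the networks $\mathbb R^d\to\mathbb R$ of width at most $N$ and depth at most $L$. The weights are arbitrary real numbers.

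Shen, Yang and Zhang \cite{SYZ20} proposed to measure approximation errors jointly in $N$ and $L$. For finite smoothness this $(N,L)$-characterization is well developed \cite{LSYZ,SYZ22}. In particular, Nagler \cite{Nagler} obtained the rate $(N^2L^2\log N)^{-s/d}$ for H\"older classes of every order $s$. This is optimal when $L$ is at most a power of $N$, by the VC-dimension bounds of \cite{BHLM}.

For analytic functions, exponential rates in a single parameter were proved by E and Wang \cite{EW} and by Opschoor, Schwab and Zech \cite{OSZ}. Recent variants change the architecture \cite{LFZ} or the activation \cite{HZ}. The work closest to ours is that of Lai, Sun and Wang \cite{LSW}. Under the condition $L^{\kappa+\alpha}\leq N\leq e^{L^\beta}$, they reach the error $\cO(N^{-CL^{\tau(\kappa)}})$ with width $\cO(N)$ and depth $\cO(L)$, where
\[
\tau(\kappa)=\begin{cases}
\frac{\kappa+1}{d+2},&0\leq\kappa\leq\frac1{d+1},\\
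\kappa,&\frac1{d+1}<\kappa<\frac1d,\\
\frac{\kappa+1}{d+1},&\frac1d\leq\kappa\leq d.
\end{cases}
\]
For $\kappa=d$ their depth is $\cO(L\log^2L)$. They prove a lower bound of order $N^{-2L}$ and ask whether their upper bound is optimal for $\kappa<d$. We show that it is not, and we find the optimal rate. Table \ref{tab} compares the results.

\begin{table}[htbp]
\centering\small
\caption{ReLU approximation of analytic functions. For $d=1$, the last two rows assume $N\geq L^\alpha$.}\label{tab}
\begin{tabular}{ccc}
\toprule
\textbf{Reference}&\textbf{Regime}&\textbf{Attained $\log(1/\text{error})$}\\
\midrule
\cite{EW}&fixed width, convergent power series&$cL^{1/(2d)}$\\
\cite{OSZ}&depth $\tO(L)$, $\cO(L^{d+1})$ weights&$cL$\\
\cite{LSW}&$L^{\kappa+\alpha}\leq N\leq e^{L^\beta}$&$cL^{\tau(\kappa)}\log N$\\
\textbf{This paper}&all large $N,L$&$c\min\{L\log N,(N^2L^2\log N)^{\frac1{d+1}}\}$\\
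\textbf{This paper}&$N\geq CL^{(d-1)/2}(\log L)^{d/2}$&$(2+o(1))L\log N$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Results}

For $\bs\rho\in(1,\infty)^d$, let $\mathcal E_{\bs\rho}$ be the product of the Bernstein ellipses $\{(z+z^{-1})/2:1\leq|z|<\rho_i\}$. As in \cite{LSW}, $\cA$ consists of the functions $f:[-1,1]^d\to\mathbb R$ with a holomorphic extension to $\mathcal E_{\bs\rho}$ bounded by $M>0$. Put
\begin{gather*}
E(N,L):=\sup_{f\in\cA}\ \inf_{f_{NN}\in\mathcal F_{NN}(N,L)}\|f-f_{NN}\|_{L^\infty([-1,1]^d)},\\
\Psi:=(N^2L^2\log N)^{1/(d+1)}.
\end{gather*}
Here $N$ and $L$ bound the actual width and depth, without hidden constant factors. Our main result is the following upper bound.

\begin{theorem}\label{ub}
Let $\alpha,\eta\in(0,1)$, and suppose $N,L$ are sufficiently large. If $d=1$, suppose also that $N\geq L^\alpha$. Then
\[
E(N,L)\leq\Big(\frac{d+\eta}{N}\Big)^{2(L-L_0)}+\exp\Big(-c\,(N^2L^2\log N)^{1/(d+1)}\Big),
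\]
where $L_0=L_0(d)$ and $c=c(d,\bs\rho,M,\alpha,\eta)>0$. In the remaining case $d=1$, $N<L^\alpha$, we have $E(N,L)\leq2\exp(-L^{1-\alpha})$.
\end{theorem}

For $N\geq L^{\kappa+\alpha}$, Theorem \ref{ub} replaces $\tau(\kappa)$ by
\[
\min\Big\{1,\frac{2(\kappa+1)}{d+1}\Big\},
\]
which is strictly larger for every $\kappa<d$. At $\kappa=d$ it removes the factor $\log^2L$ from the depth. At fixed width it replaces $1/(d+2)$ by $2/(d+1)$ if $d\geq2$, and by any number below $1$ if $d=1$. The condition $N\leq e^{L^\beta}$ is no longer needed.

Both terms of the bound are necessary.

\begin{theorem}\label{lb}
There are $c,C>0$, depending only on $d,\bs\rho,M$, such that for all $N\geq2$ and $L\geq1$,
\[
E(N,L)\geq\max\bigg\{c\Big(\frac{(d!)^{1/d}}{N+d}\Big)^{2L},\ \exp\Big(-C\,(N^2L^2\log(NL))^{1/(d+1)}\Big)\bigg\}.
\]
\end{theorem}

The first term comes from the argument of \cite[Theorem 2]{LSW}, with the constants tracked. The second reflects the limited storage capacity of a network. Together, the two theorems give much more than the exponent $\tau$.

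\begin{corollary}\label{cor}
Let $\alpha,\eta\in(0,1)$, let $L$ be sufficiently large and let $N\geq L^\alpha$. Define the critical width $N_*:=L^{(d-1)/2}(\log L)^{d/2}$.
\begin{enumerate}[label=(\Roman*)]
\item $\log(1/E(N,L))\asymp\min\{L\log N,\Psi\}$.
\item There is a constant $C_*$ such that $N\geq C_*N_*$ implies
\[
c\Big(\frac{(d!)^{1/d}}{N+d}\Big)^{2L}\leq E(N,L)\leq2\Big(\frac{d+\eta}{N}\Big)^{2(L-L_0)}.
\]
In particular, $E(N,L)=N^{-(2+o(1))L}$ as $L\to\infty$, uniformly in this range.
\item If $N\leq\theta N_*$, then $\log(1/E(N,L))\leq C\theta^{2/(d+1)}L\log N$, with $C$ independent of $\theta$.
\end{enumerate}
\end{corollary}

Thus the rate $N^{-(2+o(1))L}$ holds above a constant multiple of $N_*$ and fails below a smaller multiple. If $N/N_*\to\infty$ and $\log N=o(L)$, all limit points of $N\,E(N,L)^{1/(2L)}$ lie in $[(d!)^{1/d},d]\subset[d/e,d]$. In one dimension this gives
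\[
N\,E(N,L)^{1/(2L)}\longrightarrow1\qquad(L\to\infty,\ L^\alpha\leq N\leq e^{o(L)}).
\]
In summary, our contributions are as follows.
\begin{itemize}
\item We find the exact order of $\log(1/E(N,L))$, logarithmic factors included, whenever the width is at least an arbitrarily small power of the depth.
\item We locate the critical width and find the leading constant $2$ above it.
\item For $d\geq2$, we improve the regression rate of \cite{LSW} from about $(\log n)^{2d+9}/n$ to $(\log n)^{d+4}/n$ (Theorem \ref{reg}).
\end{itemize}

\subsection{Notations}

\begin{itemize}
\item $\rg n:=\{0,1,\dots,n-1\}$, and $\one[\cdot]$ is the indicator of a condition.
\item The constants $c,C$, and those implied by $\cO$, $\asymp$ and ``sufficiently large'', may depend on $d,\bs\rho,M$ and on the fixed parameters $\alpha,\eta,\delta,A$. They never depend on $f,N,L$.
\item $\tO(s)$ means $\cO(s\log^Cs)$.
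\item A \emph{circuit} is a Boolean circuit of fan-in two, which may contain constants. Its size counts gates, inputs and outputs.
\item $\mathbb G_k:=2^{-k}\mathbb Z^d\cap[-1,1]^d$. Dyadic numbers are encoded by a sign and binary digits.
\end{itemize}

\subsection{Organization of This Paper}

Section \ref{proofs} proves the approximation results. Section \ref{regression} applies them to nonparametric regression, and Section \ref{conclusions} lists what remains open.

\section{Proofs of Approximation Results}\label{proofs}

To accuracy $2^{-k}$, a function in $\cA$ is described by $\cO(k^{d+1})$ bits. A network can store about $N^2L^2\log N$ bits, but has only $NL$ neurons with which to decode them. We therefore represent $f$ by a table of $\cO(k^{d+1})$ bits, of which one evaluation reads only $k^{1+\delta}$ (Lemma \ref{table}). A network performs all these reads in one pass through its weights (Lemma \ref{lookup}). This uses a small fraction of the width. The rest locates the input, gaining one digit in a base close to $N/d$ per coordinate and layer (Lemma \ref{digits}). The output is an affine approximation of $f$ at the located point, which accounts for the exponent $2L$.

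Subsection \ref{s1} reduces Theorem \ref{ub} to two propositions. Subsections \ref{s2} and \ref{s3} collect the tools, and Subsections \ref{s4} and \ref{s5} prove the propositions. Subsection \ref{s6} proves Theorem \ref{lb} and Corollary \ref{cor}.

\subsection{Proof of Theorem \ref{ub}}\label{s1}

The two propositions treat smaller and larger widths.

\begin{proposition}\label{I}
Let $\alpha,\eta\in(0,1)$ and $A\geq1$. For sufficiently large $N,L$ with $N\leq L^A$,
\[
E(N,L)\leq\Big(\frac{d+\eta}{N}\Big)^{2L}+e^{-c\Psi}+\one[N<L^\alpha]\,e^{-L^{1-\alpha}}.
\]
\end{proposition}

\begin{proposition}\label{II}
There are $A\geq1$ and $L_0\geq0$, depending only on $d$, such that for $\eta\in(0,1)$, sufficiently large $L$ and $N>L^A$,
\[
E(N,L)\leq\Big(\frac{d+\eta}{N}\Big)^{2(L-L_0)}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{ub}]
Take $A$ from Proposition \ref{II}, which settles the case $N>L^A$. Now let $N\leq L^A$.

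For $d\geq2$, apply Proposition \ref{I} with $\alpha=1/10$. If $N<L^{1/10}$, then $\Psi\leq(L^{2.2}\log L)^{1/3}\leq L^{0.9}$. Hence the third term is absorbed by the second after decreasing $c$.

For $d=1$, the third term vanishes if $N\geq L^\alpha$. Otherwise it dominates the sum of the first two, which is at most $2e^{-cL}$.
\end{proof}

\subsection{Polynomials and Circuits}\label{s2}

\begin{lemma}\label{poly}
For $g\in\cA$ and sufficiently large $k$, there is a polynomial $Q$ of degree $\cO(k)$, with integer coefficients of $\cO(k)$ bits, such that $|g-4^{-k}Q|\leq2^{-k-1}$ on $[-1,1]^d$.
\end{lemma}
\begin{proof}
The Chebyshev coefficient of $g$ with index $\bs\nu$ has modulus at most $2^dM\prod_i\rho_i^{-\nu_i}$, by \cite[Theorem 8.1]{Tref} applied in each variable. Truncation at degree $\cO(k)$ therefore gives error at most $2^{-k-2}$. By the three-term recurrence, the absolute values of the monomial coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. So the truncated series has monomial coefficients of size $2^{\cO(k)}$. Rounding them to multiples of $4^{-k}$ adds an error $\cO(k^d4^{-k})\leq2^{-k-2}$.
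\end{proof}

By Cauchy's estimates, the derivatives of order at most $3$ of the functions in $\cA$ lie in a common class $\mathcal A(\bs\rho',M')$. Results for $\cA$ thus apply to them too. We also use the following classical facts.

\begin{lemma}\label{fast}
On inputs of $s$ bits, the following operations have circuits of size $\tO(s)$ and depth $(\log s)^{\cO(1)}$:
\begin{enumerate}[label=(\roman*)]
\item integer addition, multiplication and division with remainder \cite{SS,RT};
\item reduction of an integer modulo each member of a list, Chinese remaindering for fixed coprime moduli, and radix conversion;
\item sorting a list of records \cite{Batcher}.
\end{enumerate}
\end{lemma}
Part (ii) follows from (i) by the usual product trees, which have $\cO(\log s)$ levels \cite[Chapters 9 and 10]{GG}.

\begin{lemma}[\cite{HAB}]\label{tc}
The sum and the product of $s$ integers of $s$ bits, and the integer quotient of two such integers, are computed by networks of unbounded fan-in majority gates and negations, of constant depth and size $s^{\cO(1)}$.
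\end{lemma}

\subsection{Two Basic Neural Networks}\label{s3}

We describe networks as programs acting on real \emph{registers}. A \emph{step} is a network with one hidden layer. A sequence of $T$ steps has depth $T$, because adjacent affine maps merge. So affine operations are free, and keeping a register costs two neurons per step, by $v=\sigma(v)-\sigma(-v)$. We use two further identities:
\begin{align}
\one[z\geq0]&=\sigma(z+1)-\sigma(z),&&z\in\mathbb Z,\label{test}\\
bv&=\sigma(v-V(1-b))-\sigma(-v-V(1-b)),&&b\in\{0,1\},\ |v|\leq V.\label{gate}
\end{align}
Thus comparing two integers, or multiplying a register by a bit, is exact and costs $\cO(1)$ neurons. The registers are bounded on the inputs under consideration, so a suitable $V$ always exists.

A bit string is \emph{stored} if its bits occupy prescribed positions in the binary expansions of some integer registers. Writing a bit to an empty position is an affine operation. By \eqref{test}, one step reads and removes the top bit of each register; this is bit extraction \cite{BMM,BHLM}. In a network of width $\cO(W)$, strings are spread evenly over $W$ registers unless we say otherwise.

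The first basic network simulates a circuit. It combines the use of registers as stacks \cite{Sieg} with Brent's scheduling \cite{Brent}.

\begin{lemma}\label{sim}
Consider a circuit of size $S$ and depth $h$ whose input is stored in $\cO(W)$ registers of at most $s$ bits each. A network of width $\cO(W)$ and depth $\cO(s+S/W+h)$ writes its output to any prescribed positions in $\cO(W)$ registers.
\end{lemma}
\begin{proof}
We may assume that all gates are NAND gates. Split each level into batches of at most $W$ gates. This gives $R\leq S/W+h$ batches, each depending only on inputs and earlier batches. We maintain registers $z_j=\sum_{t=1}^Ra_{t,j}4^{R-t}$ for $j\in\rg W$. The digit $a_{t,j}\in\{0,1,2\}$ counts the wires into gate $j$ of batch $t$ that are already known to carry $1$.

First read the input in $s$ steps, adding each bit to the digits of the gates that it feeds. Then treat the batches in order. When batch $t$ is reached, $a_{t,j}$ is complete and is the leading digit of $z_j$. Two comparisons determine it, and the gate has value $\one[a_{t,j}\leq1]$. Remove this digit, and add the value to the digits of the gate's successors and to its output positions. These updates are affine, so each batch takes one step.
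\end{proof}

The second basic network locates the input. It uses the folding map of \cite{Mont,Telg}. Digits are discontinuous, so we compute them in several \emph{channels} and later take a median, as in \cite{LSYZ,Nagler}. All channels share one folding map, which keeps the leading constant of the width equal to $1$.

\begin{lemma}\label{digits}
Let $B\geq4$ and $\ell\geq1$ be integers. There is a network of width $B+\cO(\sqrt B)$ with $2d+1$ channels and the following property. For every input $t\in[0,1]$, all channels except at most one produce integers $j_0,\dots,j_{\ell-1}\in\rg B$ such that
\begin{equation}\label{locate}
t_i:=\sum_{h<i}(-1)^{j_0+\dots+j_{h-1}}\frac{2\lceil j_h/2\rceil}{B^{h+1}}\in[0,1],\qquad|t-t_i|\leq2B^{-i}\qquad(1\leq i\leq\ell).
\end{equation}
The bits of $j_i$ are affine functions of layer $i+2$.
\end{lemma}
\begin{proof}
Let $u_i:=\operatorname{dist}(B^it,2\mathbb Z)$. Then $u_0=t$ and
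\[
u_{i+1}=\operatorname{dist}(Bu_i,2\mathbb Z)=\sigma(Bu_i)+2\sum_{j=1}^{B-1}(-1)^j\sigma(Bu_i-j).
\]
So $B$ neurons per layer make $u_i$ available after layer $i$.

Put $\varepsilon:=B^{-\ell}/2$, and choose disjoint open intervals $I_0,\dots,I_{2d}\subset(0,\varepsilon)$. Let $\chi_r$ be the ramp, made of two neurons, that equals $0$ to the left of $I_r$ and $1$ to its right. Say that channel $r$ \emph{fails} at level $i<\ell$ if $Bu_i-j\in I_r$ for some integer $1\leq j\leq B-1$. At most one channel fails at a given level. After a failure at level $i$, the number $B^{i+1}t$ is within $\varepsilon$ of an integer. For $i<i'<\ell$, the number $Bu_{i'}$ is then within $B^{i'-i}\varepsilon<1/2$ of $\{0,B\}$, so no channel fails at level $i'$. Hence at most one channel ever fails.

Suppose channel $r$ never fails. The sequence $\chi_r(Bu_i-j)$, $j=1,2,\dots$, consists of ones followed by zeros. Let $j_i$ be the number of ones. Then $j_i\in\rg B$ and
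\begin{equation}\label{near}
j_i\leq Bu_i\leq j_i+1+\varepsilon.
\end{equation}
Let $\beta\in[\sqrt B,2\sqrt B)$ be a power of two. In layer $i+1$, the values $\chi_r(Bu_i-v\beta)$, $1\leq v<\beta$, give $\lfloor j_i/\beta\rfloor$ in unary. In layer $i+2$, the values $\chi_r(Bu_i-\beta\lfloor j_i/\beta\rfloor-v)$ give $j_i\bmod\beta$ in unary. Binary digits are affine functions of a unary code, so each channel needs $\cO(\sqrt B)$ neurons per layer.

Finally, let $\psi_j(v):=(2\lceil j/2\rceil+(-1)^jv)/B$. This is the inverse of the folding map on $[j/B,(j+1)/B]$, and $t_i=\psi_{j_0}\circ\dots\circ\psi_{j_{i-1}}(0)$. By \eqref{near}, $|u_h-\psi_{j_h}(u_{h+1})|\leq2\varepsilon/B$. Each $\psi_j$ maps $[0,1]$ into itself with Lipschitz constant $1/B$. Therefore $t_i\in[0,1]$ and $|t-t_i|\leq B^{-i}+2\varepsilon/(B-1)\leq2B^{-i}$.
\end{proof}

\subsection{Proof of Proposition \ref{I}}\label{s4}

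We first construct the table. The substitution in Step 1 and the two rounds of Chinese remaindering in Step 2 are due to Kedlaya and Umans \cite{KU}. Their data structure is larger than the polynomial by a small power of the degree, which would spoil our rate. We avoid this loss by keeping a single table of complex values that serves all primes. It is read by local interpolation, an idea familiar from nonuniform fast Fourier transforms and numerical multipoint evaluation \cite{DR,Moroz}.

\begin{lemma}\label{table}
Let $\delta\in(0,1)$, $g\in\cA$, and let $k$ be sufficiently large. There are a table of $\cO(k^{d+1})$ bits and two circuits, of size at most $k^{1+\delta}$ and depth $(\log k)^{\cO(1)}$, with the following properties. The first maps $\bs\xi\in\mathbb G_k$ to a list of at most $k^{1+\delta}$ positions in the table. The second maps $\bs\xi$ and the bits at these positions to a multiple of $4^{-k}$ within $2^{-k}$ of $g(\bs\xi)$.
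\end{lemma}
\begin{proof}
\textbf{Step 1: small degrees and coefficients.} Take $Q$ from Lemma \ref{poly}, and expand its coefficients in base $\xi_0:=2^{\lceil\log_2k\rceil}$. This writes $Q(\bs\xi)$ as a polynomial in $\xi_0,\xi_1,\dots,\xi_d$ with integer coefficients of modulus at most $2k$. Its degree in $\xi_i$ is less than $n_i$, where $n_0\asymp k/\log k$ and $n_1,\dots,n_d\asymp k$.

Let $r:=\lceil6/\delta\rceil$ and $m:=(d+1)r$. Write the exponents of $\xi_i$ in base $\beta_i:=\lceil n_i^{1/r}\rceil$, and regard the powers $\xi_i^{\beta_i^h}$, $h\in\rg r$, as new variables $y_1,\dots,y_m$. Then
\[
Q(\bs\xi)=F(\bs y),\qquad F(\bs y)=\sum_{\bs\nu}c_{\bs\nu}\bs y^{\bs\nu}\in\mathbb Z[\bs y],
\]
where $F$ has degree less than $D_i$ in $y_i$, and
\begin{equation}\label{sizes}
\prod_{i=1}^mD_i=\cO\Big(\frac{k^{d+1}}{\log k}\Big),\qquad D:=\max_iD_i=\cO(k^{\delta/6}),\qquad\sum_{\bs\nu}|c_{\bs\nu}|\leq k^{d+3}.
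\end{equation}
The $y_i$ that come from $\xi_0$ are fixed integers of $\cO(k)$ bits. The others are powers of numbers in $[-1,1]$, with exponents $\cO(k)$. Repeated squaring and multiplication, with truncation toward zero to $s$ fractional bits, gives $\widetilde{\bs y}\in2^{-s}\mathbb Z^m$ within $\cO(k2^{-s})$ of $\bs y$. The gradient of $F$ between these points has size $2^{\cO(Dk)}$. So some $s=\cO(Dk)$ ensures $|F(\widetilde{\bs y})-F(\bs y)|\leq1$, and then
\[
\big|4^{-k}\lfloor F(\widetilde{\bs y})\rfloor-g(\bs\xi)\big|\leq2^{-k-1}+2\cdot4^{-k}\leq2^{-k}.
\]
It remains to compute the integer $Z:=2^{smD}F(\widetilde{\bs y})$, which has $\cO(D^2k)$ bits.

\textbf{Step 2: small primes.} By Chebyshev's estimate, the product of the odd primes up to $X\geq3$ is at least $e^{cX}$. Hence $Z$ is determined by its residues modulo the odd primes $p\leq CD^2k$. Let $\bs a_p\in\rg p^m$ satisfy $2^s\bs a_p\equiv2^s\widetilde{\bs y}\pmod p$. Then $Z\equiv2^{smD}F(\bs a_p)\pmod p$.

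The integer $F(\bs a_p)$ has $\cO(D\log k)$ bits. It is in turn determined by its residues modulo the odd primes $q\leq CD\log k$. So it suffices to find, for each of the $\tO(D^3k)$ pairs $(p,q)$, the residue $F(\bs b)\bmod q$, where $\bs b:=\bs a_p\bmod q$. Note that $q\leq k$.

\textbf{Step 3: roots of unity.} For $I\subset\{1,\dots,m\}$, define the periodic function
\[
\Phi_I(\bs\theta):=\sum_{\operatorname{supp}\bs\nu\subset I}c_{\bs\nu}e^{2\pi\mathrm i\,\bs\nu\cdot\bs\theta}.
\]
Fix a primitive root $\zeta$ modulo $q$. The integer sequence $\phi(v):=(\zeta^v\bmod q)\in\rg q$ has period $q-1$. Thus $\phi(v)=\sum_{j=0}^{q-2}\widehat\phi_je^{2\pi\mathrm ijv/(q-1)}$ with $|\widehat\phi_j|\leq q$.

Given $\bs b$, let $I:=\{i:b_i\neq0\}$. Choose $w_i\in\rg{q-1}$ with $b_i\equiv\zeta^{w_i}$ for $i\in I$, and put $w_i:=0$ otherwise. Then
\begin{equation}\label{lift}
\sum_{j=0}^{q-2}\widehat\phi_j\,\Phi_I\Big(\frac{j\bs w}{q-1}\Big)=\sum_{\operatorname{supp}\bs\nu\subset I}c_{\bs\nu}\phi(\bs\nu\cdot\bs w).
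\end{equation}
The right-hand side is an integer congruent to $F(\bs b)$ modulo $q$. It therefore suffices to compute the left-hand side with error less than $1/2$.

\textbf{Step 4: the table.} Write $16D_i\theta_i=v_i+u_i$ with $v_i\in\mathbb Z$ and $u_i\in[0,1)$. For $\nu\in\rg{D_i}$, the number $z=e^{2\pi\mathrm i\nu/(16D_i)}$ satisfies $|z-1|<1/2$, and
\[
e^{2\pi\mathrm i\nu\theta_i}=z^{v_i}\sum_{h\geq0}\binom{u_i}{h}(z-1)^h,\qquad\Big|\binom{u_i}{h}\Big|\leq1.
\]
Keeping the terms $h<H$ causes an error at most $2^{1-H}$. The truncated series equals $\sum_{h<H}\gamma_h(u_i)z^h$, with coefficients independent of $\nu$ and $\sum_h|\gamma_h(u_i)|\leq2^H$. Multiplying over $i$ and using \eqref{sizes}, we get
\begin{equation}\label{interp}
\bigg|\Phi_I(\bs\theta)-\sum_{\bs h\in\rg H^m}\Big(\prod_{i=1}^m\gamma_{h_i}(u_i)\Big)\Phi_I\Big(\Big(\frac{v_i+h_i}{16D_i}\Big)_{i}\Big)\bigg|\leq k^{d+3}\big((1+2^{1-H})^m-1\big)\leq k^{-3}
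\end{equation}
for a suitable $H=\cO(\log k)$.

Substituting \eqref{interp} into \eqref{lift} causes an error at most $q^2k^{-3}<1/4$. The resulting sum has $k^{\cO(1)}$ terms, each a product of $m+2$ numbers of modulus $k^{\cO(1)}$. Rounding these numbers to $C\log k$ fractional bits adds an error less than $1/4$.

The table consists of the rounded values of all $\Phi_I$ on the grid $\prod_i(16D_i)^{-1}\rg{16D_i}$. By \eqref{sizes}, it has $2^m\cdot16^m\prod_iD_i\cdot\cO(\log k)=\cO(k^{d+1})$ bits.

\textbf{Step 5: the circuits.} For fixed $q,j,i$, the index $v_i\bmod16D_i$ and the rounded weights $\gamma_h(u_i)$ depend only on $b_i\in\rg q$. They are selected from $q$ constants by a circuit of size $q(\log k)^{\cO(1)}$. Each sum in \eqref{interp} has $H^m=(\log k)^{\cO(1)}$ terms. So one pair $(p,q)$ costs $q^2(\log k)^{\cO(1)}$ gates, both for listing the positions and for evaluating \eqref{lift}. The positions depend only on $\bs\xi$.

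All other operations in Steps 1 and 2 are covered by Lemma \ref{fast}. Treating the pairs in parallel gives size $\tO(D^5k)\leq k^{1+\delta}$ and depth $(\log k)^{\cO(1)}$.
\end{proof}

Width $\cO(W)$ and depth $\cO(T)$ are known to suffice for retrieving one bit from a table of $W^2T^2\log W$ bits \cite{BHLM,SYZ22}. The next lemma retrieves many bits at the same cost. Its first two steps use a Reed--Muller code as a batch code, following Ishai, Kushilevitz, Ostrovsky and Sahai \cite{IKOS}.

\begin{lemma}\label{lookup}
Let $\delta\in(0,1/2)$ and $A\geq1$. Let $W\geq2$, $T$ and $\Gamma\geq1$ be powers of two, with $T$ sufficiently large, and suppose that
\[
W\leq T^A,\qquad\Gamma^2\leq\min\{W,T\},\qquad K\leq T^{1-\delta}\Gamma.
\]
For every table of at most $W^2T^2\log_2W$ bits, there is a network of width $\cO(W)$ and depth $\cO(T)$ that maps any stored list of $K$ positions to the stored list of the bits at these positions. The implied constants depend only on $\delta$ and $A$.
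\end{lemma}
\begin{proof}
\textbf{Step 1: encoding.} Put $S:=W^2T^2\log_2W/\log_2T$, so that $T\leq S\leq AT^{2A+2}$. Fix an integer $m>8(2A+2)/\delta$. Let $D:=\lceil(mS)^{1/m}\rceil$, and let $q\in(mD,2mD]$ be a power of two. Then
\[
q\leq T^{\delta/8},\qquad q^m\asymp S,\qquad D^m\log_2q\geq S\log_2T.
\]
Using a basis over $\mathbb F_2$, identify the elements of $\mathbb F_q$ with bit strings, and hence with the integers in $\rg q$. The table fits into $D^m$ field elements. By interpolation, these are the values on $\rg D^m$ of a polynomial $G:\mathbb F_q^m\to\mathbb F_q$ of total degree at most $m(D-1)\leq q-2$. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. In characteristic two this gives
\begin{equation}\label{line}
G(\bs z)=\sum_{t\in\mathbb F_q\setminus\{0\}}G(\bs z+t\bs v)\qquad(\bs z,\bs v\in\mathbb F_q^m).
\end{equation}
We call the list $(\bs z+t\bs v)_{t\neq0}$ a \emph{line} for $\bs z$. Our task is to find $G(\bs z_1),\dots,G(\bs z_K)$ for given points $\bs z_i$.

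Choose powers of two $R\asymp T^{1-\delta/2}$ and $J\asymp T\log W/\log T$, and put $U:=q^m/(RJW^2)$. Then $U\asymp T^{\delta/2}$ is a power of two, and $\Gamma\leq R\leq J=\cO(T)$. Split the bits of a point into four integers,
\[
\bs z=(\lambda,j,a,b)\in\rg R\times\rg J\times\rg{WU}\times\rg W,
\]
and give the point three \emph{keys} in $\rg R\times\rg\Gamma$:
\[
(\lambda,\ a\bmod\Gamma),\qquad(\lambda,\ b\bmod\Gamma),\qquad(j\bmod R,\ \lambda\bmod\Gamma).
\]
Two points \emph{collide} if their first, second or third keys agree. Each key consists of $\log_2(R\Gamma)$ of the bits of $\bs z$. So two points with a uniformly random difference collide with probability at most $3/(R\Gamma)$.

\textbf{Step 2: removing collisions.} Let $\Delta:=\lceil\log_2(Kq^m)\rceil+3$. To each index $i\leq K$ we assign $\Delta$ fixed directions, and hence $\Delta$ lines for $\bs z_i$. Given a set $I$ of indices, call one of its $|I|\Delta$ lines \emph{clean} if none of its entries collides with any other entry of these lines. We claim that the directions can be chosen so that, for every nonempty $I$ and all $(\bs z_i)_{i\in I}$, at least half of the indices in $I$ have a clean line.

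Choose the directions independently and uniformly. Fix $I$ of size $u$, and fix the points. Expose the lines in some order, and call a line \emph{bad} if it has a collision within itself or with an earlier line. Given the earlier lines, this has probability at most
\[
\frac{3K\Delta q^2}{R\Gamma}=\cO(\Delta T^{-\delta/4})\leq2^{-8}.
\]
If the claim fails for these data, at least $u\Delta/2$ lines are not clean. Each of them is bad in the chosen order or in the reverse order. So one of the two orders has at least $u\Delta/4$ bad lines, which has probability at most $2\cdot2^{u\Delta}(2^{-8})^{u\Delta/4}=2^{1-u\Delta}$. The claim follows from
\[
\sum_{u\geq1}(Kq^m)^u2^{1-u\Delta}\leq2\sum_{u\geq1}8^{-u}<1.
\]

Fix such directions, and start with $I=\{1,\dots,K\}$. In each round, every index with a clean line selects its first one and leaves $I$. After $\lfloor\log_2K\rfloor+1$ rounds, $I$ is empty. A selected line is clean with respect to all indices still present, so no two entries of the selected lines collide. We call these entries the \emph{requests}. By \eqref{line}, it suffices to evaluate $G$ at them.

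A circuit performs one round by sorting the entries by each key, comparing neighbours and sorting back. It then forms three arrays indexed by $\rg R\times\rg\Gamma$, one for each key. An array cell contains the unique request with that key, or a blank. To form an array, sort the requests together with $R\Gamma$ labelled blank cells, copy each request into the adjacent cell with its key, and sort the cells back into place.

Since $K\Delta q\leq R\Gamma$, the whole circuit has size $\tO(R\Gamma)$ and depth $(\log T)^{\cO(1)}$. By Lemma \ref{sim} it takes $\cO(T)$ steps. We store each array in $\Gamma$ registers, register $g$ holding the cells $(0,g),\dots,(R-1,g)$ in order. We also keep the positions and the selected lines.

\textbf{Step 3: one pass through the weights.} Choose distinct primes $p_j\in(q,T^2)$ for $j\in\rg J$. Their product $P$ satisfies $\log P=\cO(T\log W)$. Let $H:=\lceil4/\delta\rceil$, and write $j$ with $H$ digits $j^{(1)},\dots,j^{(H)}$ in a base that is a power of two of size $\cO(T^{\delta/4})$. Define
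\[
Q_{h,v}:=\prod_{i\in\rg J:\ i^{(h)}\neq v}p_i,\qquad\mu_j:=\prod_{h=1}^HQ_{h,j^{(h)}}\leq P^H.
\]
Then $p_i$ divides $\mu_j$ if and only if $i\neq j$. Given the digits of $j$, a register $y$ is multiplied by $\mu_j$ by performing
\[
y\leftarrow y+\one[j^{(h)}=v]\,(Q_{h,v}-1)\,y
\]
for all pairs $(h,v)$ in turn. This takes $\cO(U)$ steps of constant width.

By the Chinese remainder theorem, there are integers $X_{\lambda,a,b}\in\rg P$ with
\begin{equation}\label{word}
\mu_j^2X_{\lambda,a,b}\equiv G(\lambda,j,a,b)\pmod{p_j}\qquad\text{for all }j\in\rg J.
\end{equation}
These integers will be weights of the network. It keeps $\Gamma$ registers $Y_g$, initially zero, and runs through stages $\lambda=0,\dots,R-1$. Let $\mathcal R_\lambda$ be the set of requests with first coordinate $\lambda$. Stage $\lambda$ does the following.
\begin{enumerate}[label=(\alph*)]
\item For all $g$ in parallel, read the cells $(\lambda,g)$ of the first two arrays. Each array lists every $\bs z\in\mathcal R_\lambda$ exactly once in these cells. Compute $\mu_{j(\bs z)}$ for each cell of the first array, using $0$ for a blank.
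\item Compute, for all $b\in\rg W$,
\[
v_b:=\sum_{a\in\rg{WU}}X_{\lambda,a,b}\,u_a,\qquad u_a:=\sum_{\bs z\in\mathcal R_\lambda}\one[a(\bs z)=a]\,\mu_{j(\bs z)}.
\]
Only the cell $(\lambda,a\bmod\Gamma)$ of the first array contributes to $u_a$, so $u_a$ costs $\cO(1)$ neurons. Generate $W$ of the $u_a$ at a time, and add their contributions to the registers $v_b$ by an affine map.
\item For the request $\bs z'$ in each nonblank cell $(\lambda,g)$ of the second array, select
\[
v_{b(\bs z')}=\sum_{b\equiv g\ (\mathrm{mod}\ \Gamma)}\one[b(\bs z')=b]\,v_b
\]
with $\cO(W/\Gamma)$ neurons. Multiply it by $\mu_{j(\bs z')}$ and add the result to $Y_{\lambda\bmod\Gamma}$.
\end{enumerate}
A stage has width $\cO(W)$ and takes $\cO(U+\log T)=\cO(U)$ steps. So the pass takes $\cO(RU)=\cO(T)$ steps. At its end,
\[
Y_g=\sum_{\lambda\equiv g\ (\mathrm{mod}\ \Gamma)}\ \sum_{\bs z,\bs z'\in\mathcal R_\lambda}\mu_{j(\bs z)}\,\mu_{j(\bs z')}\,X_{\lambda,a(\bs z),b(\bs z')}.
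\]
Let $\bs z^*=(\lambda,j,a,b)$ be a request, and let $g=\lambda\bmod\Gamma$. Modulo $p_j$, only terms with $j(\bs z)=j(\bs z')=j$ survive. Such $\bs z$ and $\bs z'$ have the same third key as $\bs z^*$, so they equal $\bs z^*$. By \eqref{word},
\begin{equation}\label{residue}
G(\bs z^*)=Y_g\bmod p_j.
\end{equation}

\textbf{Step 4: decoding.} We have $0\leq Y_g\leq R\Gamma^2P^{2H+1}$, so $Y_g$ has $\cO(T\log W)$ bits. We shorten these numbers, for all $g$ in parallel, before passing them to a circuit.

Let $j(r,g)$ be the $j$-coordinate of cell $(r,g)$ of the third array, or $r$ if the cell is blank. In both cases $j(r,g)\equiv r\pmod R$. Read the cells in order, and compare each $j(r,g)$ with its $J/R$ possible values in turn. On a match, write the bits of the corresponding prime, and multiply a running product by this prime using \eqref{gate}. After $\cO(R\log T+J)=\cO(T)$ steps of width $\cO(\Gamma)$, we have stored the primes $p_{j(r,g)}$ and obtained $P_g:=\prod_{r\in\rg R}p_{j(r,g)}$.

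Let $\beta:=\lceil\sqrt W\rceil$, and choose $n=\cO(T)$ such that $Y_g<\beta^n$ always holds. For $i=n-1,\dots,0$, perform the long division step
\[
Y_g\leftarrow Y_g-\beta^i\sum_{v=1}^{\beta-1}\one[Y_g\geq v\beta^iP_g]\,P_g.
\]
This replaces $Y_g$ by $Y_g\bmod P_g$ in $\cO(T)$ steps of width $\cO(\Gamma\beta)=\cO(W)$. It preserves \eqref{residue}, and $Y_g$ now has $\cO(R\log T)$ bits.

A last circuit reduces each $Y_g$ modulo its $R$ primes and returns the residues to the requests by sorting. It then forms the sums \eqref{line} and selects the required bits. By Lemma \ref{fast} it has size $\tO(R\Gamma)$ and depth $(\log T)^{\cO(1)}$. By Lemma \ref{sim} it takes $\cO(T)$ steps.
\end{proof}

We now assemble the network. The table is read halfway through the extraction of digits, so that reading it does not delay the extraction.

\begin{proof}[Proof of Proposition \ref{I}]
\textbf{Step 1: parameters.} Put $\delta:=\alpha/8$ and $B:=\lfloor N/(d+\eta/2)\rfloor$, so that $N-dB\geq\eta N/(2d+\eta)$. The network below has width $dB+\cO(\sqrt B)+\cO(W)$. Choose a power of two $W\asymp N$ for which this is at most $N$. Choose a power of two $T\asymp L$ for which the depth in Lemma \ref{lookup}, applied with $A+1$ in place of $A$, is at most $L/8$.

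For a small constant $c_1>0$, let $\ell$ be the largest even integer satisfying
\begin{equation}\label{ell}
\ell\leq L-L^{1-\delta/2},\qquad\ell\log_2N\leq c_1\Psi,\qquad\ell\log_2N\leq L^{1-\alpha/2}\ \text{ if }N<L^\alpha.
\end{equation}
Since $\log N\leq A\log L$, we have $\ell\to\infty$ as $L\to\infty$. Put $k:=\lceil2\ell\log_2B\rceil\leq3c_1\Psi$. For small $c_1$, the tables of Lemma \ref{table} for the functions $\partial^{\bs\nu}f/\bs\nu!$, $\|\bs\nu\|_1\leq3$, have at most $W^2T^2\log_2W$ bits each.

If $N<L^\alpha$, then $k\leq3L^{1-\alpha/2}$, and we take $\Gamma=1$. Otherwise $k=\cO(L\log L)$, and we take a power of two $\Gamma\asymp L^{\alpha/3}$. In both cases, for large $L$,
\[
\Gamma^2\leq\min\{W,T\},\qquad k^{1+\delta}\leq T^{1-\delta}\Gamma.
\]
Hence Lemma \ref{lookup} applies. Moreover, by Lemma \ref{sim}, a circuit of size $\cO(k^{1+\delta})$ and depth $(\log k)^{\cO(1)}$ takes $\cO(L^{1-\delta})$ steps.

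\textbf{Step 2: the network.} Keep the input $\bs x$ in $d$ registers, and apply Lemma \ref{digits} to each $(x_i+1)/2$. Call a channel index \emph{good} if it succeeds for all $d$ coordinates. For every $\bs x$, at least $d+1$ of the $2d+1$ indices are good. Each index has its own copy of the following computation, which we analyse for a good index.

After $\ell/2+1$ layers, the first $\ell/2$ digits of each coordinate are stored. By \eqref{locate} and Lemma \ref{fast}, a circuit of size $\tO(k)$ computes $2^{1-k}\lfloor2^kt_{\ell/2}\rfloor-1$ for each coordinate. This gives $\bs\xi'\in\mathbb G_k$ with $\|\bs x-\bs\xi'\|_\infty\leq6B^{-\ell/2}$. Lemmas \ref{table} and \ref{lookup} then give dyadic numbers $a_{\bs\nu}$ with
\[
|a_{\bs\nu}-\partial^{\bs\nu}f(\bs\xi')/\bs\nu!|\leq2^{-k},\qquad\|\bs\nu\|_1\leq3.
\]
All this takes at most $L/8+\cO(L^{1-\delta})\leq L/4$ layers, during which the extraction of digits continues. So all digits and all $a_{\bs\nu}$ are stored after at most $L-L^{1-\delta/2}+1$ layers.

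Let $p(\bs y):=\sum_{\bs\nu}a_{\bs\nu}(\bs y-\bs\xi')^{\bs\nu}$. Another circuit of size $\tO(k)$ uses all $\ell$ digits to compute $\bs\xi\in\mathbb G_k$ with $\|\bs x-\bs\xi\|_\infty\leq6B^{-\ell}$. It also computes, exactly, the $\cO(k)$-bit coefficients of the affine function
\[
\Lambda(\bs y):=p(\bs\xi)+\nabla p(\bs\xi)\cdot(\bs y-\bs\xi),
\]
each written as a difference of two nonnegative numbers. Reading $W$ of their bits at a time and multiplying by the coordinates of $\bs x$ with \eqref{gate}, we obtain $\Lambda(\bs x)$ in $\cO(k/W+1)$ steps.

The output $f_{NN}(\bs x)$ is the median of the $2d+1$ results, computed by a fixed network of maxima and minima. These last operations take $\cO(L^{1-\delta})$ layers, so the total depth is at most $L$.

\textbf{Step 3: the error.} The second derivatives of $p$ on $[-1,1]^d$ are bounded by a constant. For a good index, Taylor's theorem gives
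\[
|f(\bs x)-\Lambda(\bs x)|\leq C\big(\|\bs x-\bs\xi'\|_\infty^4+2^{-k}+\|\bs x-\bs\xi\|_\infty^2\big)\leq CB^{-2\ell}.
\]
The good indices form a majority, so the median satisfies the same bound.

By maximality, $\ell+2$ violates one of the conditions in \eqref{ell}. If it violates the first, then $\log B\leq A\log L$ and $B\geq N/(d+3\eta/4)$ give
\[
CB^{-2\ell}\leq B^{-2L}e^{o(L)}\leq\Big(\frac{d+\eta}N\Big)^{2L}.
\]
Otherwise we use $B^{-2\ell}\leq N^{-\ell}\leq N^{-(\ell+2)/2}$. This bounds the error by $e^{-c\Psi}$ if the second condition is violated, and by $e^{-L^{1-\alpha}}$ if the third is.
\end{proof}

\subsection{Proof of Proposition \ref{II}}\label{s5}

For very wide networks no table is needed, since all the arithmetic fits into a constant number of layers.

\begin{proof}[Proof of Proposition \ref{II}]
Take $B$ as above. Let $\ell:=L-L_0$ and $k:=\lceil2\ell\log_2B\rceil$. Apply Lemma \ref{digits} to each coordinate, and keep each of the $\cO(k)$ resulting bits in its own register.

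For a good channel index, these bits determine $\bs\xi\in\mathbb G_k$ with $\|\bs x-\bs\xi\|_\infty\leq6B^{-\ell}$, as before. Let $Q_0,Q_1,\dots,Q_d$ be the polynomials of Lemma \ref{poly} for $f,\partial_1f,\dots,\partial_df$, and put
\[
\Lambda(\bs y):=4^{-k}\Big(Q_0(\bs\xi)+\sum_{i=1}^dQ_i(\bs\xi)(y_i-\xi_i)\Big).
\]
Then $|f(\bs x)-\Lambda(\bs x)|\leq CB^{-2\ell}$.

By \eqref{locate}, the coefficients of $\Lambda$ are obtained from the bits by a constant number of rounds of iterated sums, iterated products and divisions. By Lemma \ref{tc}, a layered network of majority gates and negations computes them with constant depth and size at most $k^{C_0}$, where $C_0=C_0(d)\geq1$. Each majority gate is an instance of \eqref{test}, and negation is affine. One more step computes $\Lambda(\bs x)$ by \eqref{gate}, and we take the median over the channels.

The depth is at most $\ell+C(d)$, which is at most $L$ for a suitable $L_0(d)$. Take $A:=4C_0$. Then $k\leq2L\log_2N+1\leq N^{2/A}$, so the width is $dB+\cO(\sqrt N)\leq N$. Finally, $CB^{-2\ell}\leq((d+\eta)/N)^{2\ell}$ for large $L$.
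\end{proof}

\subsection{Proofs of Theorem \ref{lb} and Corollary \ref{cor}}\label{s6}

For the second lower bound we follow the layerwise counting of \cite{BMM,BHLM}, but compare each output with exponentially many thresholds. We use Warren's bound in the following form.

\begin{lemma}[\cite{AB}, Theorem 8.3]\label{warren}
Let $p_1,\dots,p_s$ be real polynomials of degree at most $D$ in $P\leq s$ variables. The vector $(\one[p_i>0])_{i\leq s}$ takes at most $2(2esD/P)^P$ values.
\end{lemma}
Repeating each polynomial $P$ times gives the bound $2(2esD)^P$ for every $s\geq1$.

\begin{proof}[Proof of Theorem \ref{lb}]
\textbf{The first term.} Any $N$ hyperplanes cut a convex subset of $\mathbb R^d$ into at most $\sum_{i\leq d}\binom Ni\leq(N+d)^d/d!$ cells. By induction over the layers, a network is affine on each of at most $R:=((N+d)^d/d!)^L$ convex polytopes that cover $[-1,1]^d$. One of them has volume at least $2^d/R$, and so contains points $\bs a,\bs b$ with $\|\bs a-\bs b\|_2\geq2R^{-1/d}$.

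The function $f(\bs x)=c_0\|\bs x\|_2^2$, with $c_0:=M/\sum_i\rho_i^2$, belongs to $\cA$. Taking a second difference along this segment gives
\[
4\|f-f_{NN}\|_{L^\infty}\geq f(\bs a)+f(\bs b)-2f\Big(\frac{\bs a+\bs b}2\Big)=\frac{c_0}2\|\bs a-\bs b\|_2^2\geq2c_0R^{-2/d}.
\]

\textbf{The second term.} Let $K\geq1$ be an integer, and consider the grid $\{0,1/K,\dots,1\}^d$ of $m=(K+1)^d$ points. For $|z|\leq\rho_i$, the univariate Lagrange basis polynomials $l_j$ satisfy
\[
\sum_{j=0}^K|l_j(z)|\leq\sum_{j=0}^K\frac{(\rho_i+1)^KK^K}{j!\,(K-j)!}\leq\big(2e(\rho_i+1)\big)^K.
\]
Put $\gamma:=M\prod_i(2e(\rho_i+1))^{-K}$. Then each of the $2^{Km}$ assignments of values from $\gamma2^{-K}\rg{2^K}$ to the grid is interpolated by a member of $\cA$.

Suppose that $E(N,L)<\gamma2^{-K-1}$. Compare the network outputs on the grid with the thresholds $\gamma2^{-K}(v+1/2)$, $v\in\rg{2^K}$. These comparisons must have at least $2^{Km}$ different outcomes.

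All of $\mathcal F_{NN}(N,L)$ is realized by one architecture with $P=\cO(N^2L)$ parameters. Fix the activation patterns on the grid of all layers before layer $i$. The inputs of layer $i$ are then polynomials of degree at most $i$ in the parameters. Applying Lemma \ref{warren} to each hidden layer in turn, and then to the output, we get
\[
2^{Km}\leq\big(2(2emNL)^P\big)^L\cdot2\big(2em2^K(L+1)\big)^P.
\]
Taking logarithms,
\begin{equation}\label{count}
K^{d+1}\leq CN^2L\big(L\log(KNL)+K\big).
\end{equation}
Let $\overline\Psi:=(N^2L^2\log(NL))^{1/(d+1)}$ and $K:=\lceil C_1\overline\Psi\rceil$. If $K\leq L\log(NL)$, the right-hand side of \eqref{count} is at most $4C\overline\Psi^{d+1}$, which is a contradiction for large $C_1$. Hence $E(N,L)\geq\gamma2^{-K-1}\geq e^{-\cO(\overline\Psi)}$. If instead $K>L\log(NL)$, then $L\log(N+d)=\cO(\overline\Psi)$, and the same bound follows from the first term.
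\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $N\geq L^\alpha$ we have $\log(NL)\asymp\log N$, so (I) follows from the two theorems. Put $t:=N/N_*$. Then
\[
\Big(\frac{\Psi}{L\log N}\Big)^{d+1}=t^2\Big(\frac{\log L}{\log N}\Big)^d.
\]
This is at most $t^2\alpha^{-d}$, which gives (III). For $t\geq1$ it is at least $t^2(d+\log t)^{-d}$, because $N_*\leq L^d$. So $e^{-c\Psi}\leq N^{-2L}$ once $t$ exceeds a constant $C_*$, and (II) follows.
\end{proof}

\section{Nonparametric Regression}\label{regression}

We use the model of \cite[Section 3]{LSW}. The data are $n$ independent pairs with $Y_i=f_0(\bs X_i)+\varepsilon_i$, where $f_0\in\cA$ and the noise is centred Gaussian of fixed variance. The law $\mu$ of $\bs X_i$ has a density on $[-1,1]^d$ that is bounded above and away from zero. Let $\widehat f_n$ be the least squares estimator over $\mathcal F_{NN}(N,L)$, truncated at a level of order $\log n$. For large $N,L$, the proof of \cite[Theorem 3]{LSW} shows that
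\begin{equation}\label{oracle}
\mathbb E\|\widehat f_n-f_0\|_{L^2(\mu)}^2\leq C\frac{(\log n)^3N^2L^2\log(NL)}n+2E(N,L)^2,
\end{equation}
where $C$ may also depend on the noise variance.

\begin{theorem}\label{reg}
Let $n$ be sufficiently large, and let $L=\lceil\log n\rceil$.
\begin{enumerate}[label=(\Roman*)]
\item If $d\geq2$ and $N=\lceil C_2(\log n)^{(d-1)/2}(\log\log n)^{-1/2}\rceil$ with a large constant $C_2$, then
\[
\mathbb E\|\widehat f_n-f_0\|_{L^2(\mu)}^2\leq C\frac{(\log n)^{d+4}}n.
\]
\item If $d=1$, $\alpha\in(0,1)$ and $N=\lceil L^{\alpha/3}\rceil$, then the bound holds with $(\log n)^{5+\alpha}$ in the numerator.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases $c\Psi\geq\log n$ and $((d+1)/N)^{2(L-L_0)}\leq1/n$. So $E(N,L)\leq2/n$ by Theorem \ref{ub}. The quantity $N^2L^2\log(NL)$ is $\cO((\log n)^{d+1})$ in case (I) and $\cO((\log n)^{2+\alpha})$ in case (II). Now apply \eqref{oracle}.
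\end{proof}

The best bounds in \cite[Theorem 3]{LSW} are $(\log n)^{2d+9}/n$ up to powers of $\log\log n$, while the minimax rate is $(\log n)^d/n$ \cite[Theorem 4]{LSW}. The remaining power of $\log n$ no longer grows with the dimension.

\section{Conclusions}\label{conclusions}

Two resources limit the approximation of analytic functions by ReLU networks: the number of linear regions and the number of bits that can be stored. When $N\geq L^\alpha$, the scarcer one determines the order of $\log(1/E(N,L))$. Below the critical width $L^{(d-1)/2}(\log L)^{d/2}$, the architecture enters through $N^2L^2\log N$, as it does for finite smoothness. Above that width the error is $N^{-(2+o(1))L}$, and depth has the dominant role emphasized in \cite{LSW}.

Several questions remain. First, for $N=L^{o(1)}$ and $d\geq2$, our bounds on $\log(1/E)$ differ by the factor $(\log(NL)/\log N)^{1/(d+1)}$. For $d=1$ and such widths, the gap is an arbitrarily small power of $L$. Second, for $d\geq2$, the constant in the base of the rate is located only between $(d!)^{1/d}$ and $d$. Third, our networks use very large weights, and we have not shown that the same rates hold with bounded ones.

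\begin{thebibliography}{99}\small
\bibitem{AB} M. Anthony and P. L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{BHLM} P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{BMM} P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10, 1998.
\bibitem{Batcher} K. E. Batcher. Sorting networks and their applications. \emph{AFIPS Spring Joint Computer Conference}, 1968.
\bibitem{Brent} R. P. Brent. The parallel evaluation of general arithmetic expressions. \emph{J. ACM} 21, 1974.
\bibitem{DR} A. Dutt and V. Rokhlin. Fast Fourier transforms for nonequispaced data. \emph{SIAM J. Sci. Comput.} 14, 1993.
\bibitem{EW} W. E and Q. Wang. Exponential convergence of the deep neural network approximation for analytic functions. \emph{Sci. China Math.} 61, 2018.
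\bibitem{GG} J. von zur Gathen and J. Gerhard. \emph{Modern Computer Algebra}, 3rd ed. Cambridge University Press, 2013.
\bibitem{HAB} W. Hesse, E. Allender and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. \emph{J. Comput. Syst. Sci.} 65, 2002.
\bibitem{HZ} W. Huang and H. Zhang. Neural approximation by function composition: rigidity and doubly exponential convergence. arXiv:2609.25874, 2026.
\bibitem{IKOS} Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Batch codes and their applications. \emph{STOC}, 2004.
\bibitem{KU} K. S. Kedlaya and C. Umans. Fast polynomial factorization and modular composition. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{LSW} Y. Lai, D. Sun and Y. Wang. Approximation of analytic functions by ReLU neural networks with adjustable depth and width. arXiv:2607.10589, 2026.
\bibitem{LFZ} Z. Li, F. Fan and T. Zeng. Efficient approximation to analytic and $L^p$ functions by height-augmented ReLU networks. arXiv:2603.11128, 2026.
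\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53, 2021.
\bibitem{Mont} G. Mont\'ufar, R. Pascanu, K. Cho and Y. Bengio. On the number of linear regions of deep neural networks. \emph{NIPS}, 2014.
\bibitem{Moroz} G. Moroz. New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems. arXiv:2106.02505, 2021.
\bibitem{Nagler} T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.
\bibitem{OSZ} J. A. A. Opschoor, C. Schwab and J. Zech. Exponential ReLU DNN expression of holomorphic maps in high dimension. \emph{Constr. Approx.} 55, 2022.
\bibitem{RT} J. H. Reif and S. R. Tate. Optimal size integer division circuits. \emph{SIAM J. Comput.} 19, 1990.
\bibitem{SS} A. Sch\"onhage and V. Strassen. Schnelle Multiplikation gro\ss er Zahlen. \emph{Computing} 7, 1971.
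\bibitem{SYZ20} Z. Shen, H. Yang and S. Zhang. Deep network approximation characterized by number of neurons. \emph{Commun. Comput. Phys.} 28, 2020.
\bibitem{SYZ22} Z. Shen, H. Yang and S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. \emph{J. Math. Pures Appl.} 157, 2022.
\bibitem{Sieg} H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. \emph{J. Comput. Syst. Sci.} 50, 1995.
\bibitem{Telg} M. Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem{Tref} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\end{thebibliography}

\end{document}
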